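\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title[Spectral gap estimates by Cauchy--Schwarz]{A note on the
Cauchy--Schwarz inequality and the spectral gap of some one-dimensional
diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Spectral gap; Weighted Poincar\'e inequality; Exponential power
distribution.}

\begin{abstract}
We give a short and self-contained proof of the two-sided estimates of
Bonnefont, Joulin and Ma for the spectral gap of the exponential power
distributions of parameter $\alpha\geq 1$ on the real line. Writing $V$ for
the potential, the lower bounds follow by applying the Cauchy--Schwarz
inequality with the function $xe^{cV(x)}$. No semigroup, differential equation
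or optimization is involved. The same function, together with a truncation
argument, yields the optimal constants in their weighted Poincar\'e
inequalities for the Gaussian and generalized Cauchy distributions on the line.
\end{abstract}

\maketitle

\section{Introduction}

Let $\mu$ be a probability measure on $\rr$ with density proportional to
$e^{-V}$. Throughout, the potential $V$ is even, locally Lipschitz, and of
class $\mathcal C^1$ away from the origin. Let $\sigma$ be a smooth function
with $0<\sigma(x)\leq 1+|x|$. The spectral gap of the diffusion operator
$\LL_\mu^\sigma f=e^{V}(\sigma^2e^{-V}f')'$ is
\begin{equation}\label{eq:var}
\lambda_1(-\LL_\mu^\sigma)=\inf\left\{
\frac{\int_\rr\sigma^2f'^2\,d\mu}{\Var_\mu(f)}:
f\in H^1_\sigma(\mu),\ f\text{ non-constant}\right\},
\end{equation}
where $H^1_\sigma(\mu)$ consists of the locally absolutely continuous
$f\in L^2(\mu)$ such that $\sigma f'\in L^2(\mu)$. We write $\LL_\mu$ when
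$\sigma\equiv1$. The spectral gap is also the best constant in the weighted
Poincar\'e inequality
\begin{equation}\label{eq:poinc}
\lambda\Var_\mu(f)\leq\int_\rr\sigma^2f'^2\,d\mu,
\qquad f\in\mathcal C_0^\infty(\rr),
\end{equation}
because $\mathcal C_0^\infty(\rr)$ is dense in $H^1_\sigma(\mu)$. (Multiply by a
cutoff $\chi(\cdot/n)$ and mollify; the functions $\sigma\chi'(\cdot/n)/n$ are
uniformly bounded and tend to $0$ pointwise.)

The main theorem of Bonnefont, Joulin and Ma \cite{bjm}, restated below as
Theorem~\ref{thm:main}, bounds $\lambda_1(-\LL_\mu)$ from both sides when
$V(x)=|x|^\alpha/\alpha$ with $\alpha\geq1$. Its lower bounds rest on the
formula of Chen and Wang \cite{cw}, obtained in \cite{bj} by intertwining of
semigroups. For $\alpha\leq2$ a trial function is inserted in this formula and
the outcome is minimized over the line. For $\alpha\geq2$ a Poisson equation is
solved and the derivative of the solution is maximized. The constants are then
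simplified through the log-convexity of the Gamma function and an inequality
of Kershaw \cite{kershaw}. Germain and Swan \cite[Example~4.6]{gs} later
treated the range $\alpha>2$ by means of the Stein kernel, which is unbounded
when $\alpha<2$.

Our purpose is to prove the whole theorem from first principles. The lower
bounds all come from the following inequality.

\begin{lem}\label{lem:cs}
Let $c\in\rr$ be such that $1+cxV'(x)>0$ for all $x>0$, and assume that
\begin{equation}\label{eq:K}
K_c(x):=\frac1{1+cxV'(x)}\int_{|x|}^\infty y\,e^{-(1-c)(V(y)-V(x))}\,dy
\end{equation}
is finite for $x\neq0$. Then every locally absolutely continuous
$f\in L^2(\mu)$ satisfies
$$
\Var_\mu(f)\leq\int_\rr K_c\,f'^2\,d\mu .
$$
Equality holds for $u(x)=xe^{cV(x)}$, provided that $u\in L^2(\mu)$.
\end{lem}

\begin{proof}
We have $u(0)=0$ and $u'=(1+cxV')e^{cV}>0$ away from the origin. For $y>0$, the
Cauchy--Schwarz inequality gives
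$(f(y)-f(0))^2\leq u(y)\int_0^yf'^2/u'\,dx$. By Tonelli's theorem,
$$
\int_0^\infty(f-f(0))^2e^{-V}dy
\leq\int_0^\infty\frac{f'(x)^2}{u'(x)}\int_x^\infty ue^{-V}dy\,dx
=\int_0^\infty K_c\,f'^2e^{-V}dx .
$$
Add the same bound on the negative half-line and use
$\Var_\mu(f)\leq\int_\rr(f-f(0))^2d\mu$. For the odd function $f=u$, each of
these steps is an equality.
\end{proof}

In particular,
\begin{equation}\label{eq:crit}
K_c\leq\sigma^2/\lambda\quad\Longrightarrow\quad
\lambda_1(-\LL_\mu^\sigma)\geq\lambda ,
\end{equation}
and $\lambda_1(-\LL_\mu^\sigma)=\lambda$ if $K_c=\sigma^2/\lambda$ and
$u\in L^2(\mu)$.

The argument of Lemma~\ref{lem:cs} is classical. For $c=0$ it goes back to
L.~H.~Y.~Chen \cite{chen} and Cacoullos \cite{cacoullos}, and $K_0$ is the
Stein kernel. For a general increasing function $u$ it is due to Klaassen
\cite{klaassen}; see \cite{ers,gs} for its relation to the Chen--Wang formula.
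What we add is the use of the single family $u=xe^{cV}$. For exponential power
distributions it turns $K_c$ into an average of the $(2/\alpha-1)$-th power of
an affine function. Bernoulli's inequality then settles the case
$\alpha\leq2$, and monotonicity settles the case $\alpha\geq2$, so that no
extremum has to be located. All the Gamma functions that remain are handled by
Kershaw's inequality alone, and we include its proof, which takes one display.

Section~\ref{sect:power} contains the proof of the main theorem, followed by
the weighted Gaussian inequality of \cite{bjm}. Section~\ref{sect:cauchy}
deals with the generalized Cauchy distributions. The three theorems of
\cite{bjm} are thus recovered in their full ranges of parameters.

\section{Poincar\'e inequalities for exponential power distributions}
\label{sect:power}

In this section $V(x)=|x|^\alpha/\alpha$ with $\alpha\geq1$. For $0\leq c<1$,
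the substitution $t=V(y)-V(x)$ in \eqref{eq:K} gives
\begin{equation}\label{eq:Kpower}
K_c(x)=\frac1{1+c|x|^\alpha}\int_0^\infty
\big(|x|^\alpha+\alpha t\big)^p\,e^{-(1-c)t}\,dt,
\qquad p:=\frac2\alpha-1 .
\end{equation}

\subsection{The classical inequality}

Here is the main result, \cite[Theorem~2.1]{bjm}.

\begin{thm}\label{thm:main}
Let $\mu$ have density proportional to $e^{-|x|^\alpha/\alpha}$ on $\rr$.
\begin{itemize}
\item[$(i)$] If $1\leq\alpha\leq2$, then
$$
\frac{\alpha^2}4\leq\lambda_1(-\LL_\mu)\leq2^{1-2/\alpha}.
$$
\item[$(ii)$] If $2\leq\alpha<\infty$, then
$$
\frac{2(1+\alpha)^{1-2/\alpha}}\alpha\leq\lambda_1(-\LL_\mu)
\leq3^{1-2/\alpha}.
$$
\end{itemize}
\end{thm}

\begin{proof}
We first check Kershaw's inequality \cite{kershaw} in the form
\begin{equation}\label{eq:gamma}
\frac{\Gamma(z)}{\Gamma(z+s)}\leq\Big(z-\frac{1-s}2\Big)^{-s},
\qquad z\geq1,\quad 0\leq s\leq1 .
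\end{equation}
The case $s=0$ is trivial. For $s>0$, Euler's Beta integral and the bound
$1-e^{-t}=2e^{-t/2}\sinh(t/2)\geq te^{-t/2}$ give
$$
\frac{\Gamma(s)\Gamma(z)}{\Gamma(z+s)}
=\int_0^\infty e^{-zt}(1-e^{-t})^{s-1}dt
\leq\int_0^\infty t^{s-1}e^{-(z-(1-s)/2)t}\,dt ,
$$
and the last integral equals $\Gamma(s)\,(z-(1-s)/2)^{-s}$.

\smallskip
$\circ$ \emph{Lower bound in $(i)$.} Here $0\leq p\leq1$, so Bernoulli's
inequality $r^p\leq1-p+pr$ holds for $r>0$. With $c=1-\alpha/2=\alpha p/2$,
the integral in \eqref{eq:Kpower} is therefore at most
$$
\int_0^\infty\big(1-p+p|x|^\alpha+p\alpha t\big)e^{-\alpha t/2}dt
=\frac2\alpha\big(1+p+p|x|^\alpha\big)
=\frac4{\alpha^2}\big(1+c|x|^\alpha\big).
$$
Thus $K_c\leq4/\alpha^2$, and \eqref{eq:crit} applies.

\smallskip
$\circ$ \emph{Lower bound in $(ii)$.} Here $-1<p\leq0$. Take $c=0$ and discard
the term $|x|^\alpha$ in \eqref{eq:Kpower}. Using \eqref{eq:gamma} with
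$z=1+2/\alpha$ and $s=-p$, so that $z+s=2$, we get
$$
K_0\leq\alpha^p\,\Gamma(2/\alpha)
=\frac{\alpha^{p+1}}2\,\Gamma(1+2/\alpha)
\leq\frac\alpha2\,(1+\alpha)^p ,
$$
and \eqref{eq:crit} applies again.

\smallskip
$\circ$ \emph{Upper bounds.} As in \cite{bjm}, take $f(x)=x$ in
\eqref{eq:var}. Since
$\Var_\mu(f)=\alpha^{2/\alpha}\Gamma(3/\alpha)/\Gamma(1/\alpha)$,
$$
\lambda_1(-\LL_\mu)\leq
\alpha^{-p}\,\frac{\Gamma(1+1/\alpha)}{\Gamma(3/\alpha)}
=3\alpha^{-2/\alpha}\,\frac{\Gamma(1+1/\alpha)}{\Gamma(1+3/\alpha)} .
$$
Apply \eqref{eq:gamma} with $z=1+1/\alpha$. If $\alpha\leq2$, the choice $s=p$
bounds the first expression by $2^{-p}=2^{1-2/\alpha}$. If $\alpha\geq2$, the
choice $s=2/\alpha$ bounds the second by
$3(2+\alpha/2)^{-2/\alpha}\leq3^{1-2/\alpha}$.
\end{proof}

The Beta integral used for \eqref{eq:gamma} is a standard tool for ratios of
Gamma functions, see \cite{fields,frenzen}. The value $c=1-\alpha/2$ appears
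in \cite{bjm} with a different trial function, and the intermediate bound
$\alpha^p\Gamma(2/\alpha)$ is the one reached in \cite{bjm,gs}.

The lower bound in $(i)$ can be sharpened at no cost. Keeping $c=1-\alpha/2$,
use the tangent line to $r^p$ at $2$ instead of $1$, that is,
$r^p\leq2^p(1-p+pr/2)$. The integral in \eqref{eq:Kpower} is then at most
$2^{2/\alpha}\alpha^{-1}(1+p|x|^\alpha/2)$. Since $p/2\leq c$, we obtain
$$
\frac\alpha2\,2^{1-2/\alpha}\leq\lambda_1(-\LL_\mu)\leq2^{1-2/\alpha},
\qquad1\leq\alpha\leq2 .
$$
The left-hand side exceeds $\alpha^2/4$ for $1<\alpha<2$, because $2^q<2q$ for
$q=2/\alpha\in(1,2)$.

\subsection{A weighted inequality in the Gaussian case}

For the weighted inequalities we need upper bounds in ranges where $u$ is not
square integrable. These are obtained in \cite{bjm} by estimating explicit
Rayleigh quotients. The next lemma avoids such computations. It is a form of
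the familiar principle that a spectral gap forces exponential integrability
\cite{gm}. A closely related use of a function in $L^1\setminus L^2$ is made in
\cite[Proposition~3.2]{huguet}.

\begin{lem}\label{lem:trunc}
Let $\mu$ and $\sigma$ be as in the introduction. Suppose that $h\geq0$ is
smooth, belongs to $L^1(\mu)$ but not to $L^2(\mu)$, and satisfies
$\sigma|h'|\leq\kappa h$ for a constant $\kappa$. Then
$\lambda_1(-\LL_\mu^\sigma)\leq\kappa^2$.
\end{lem}

\begin{proof}
The bounded functions $h_n=\min(h,n)$ satisfy $\sigma|h_n'|\leq\kappa h_n$
almost everywhere. As $n\to\infty$, the integral $\int h_n^2\,d\mu$ tends to
infinity while $\int h_n\,d\mu$ stays bounded. Hence \eqref{eq:var} gives
$$
\lambda_1(-\LL_\mu^\sigma)\leq\lim_{n\to\infty}
\frac{\kappa^2\int h_n^2\,d\mu}{\Var_\mu(h_n)}=\kappa^2 .\qedhere
$$
\end{proof}

We can now recover \cite[Theorem~2.2]{bjm}.

\begin{thm}\label{thm:gauss}
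Let $\mu$ be the standard Gaussian measure on $\rr$ and let
$\sigma^2(x)=1/(1+bx^2)$ with $b>0$. The best constant in \eqref{eq:poinc} is
$$
\lambda_1(-\LL_\mu^\sigma)=
\begin{cases}
1-b&\text{if }0<b<1/2,\\
1/(4b)&\text{if }b\geq1/2.
\end{cases}
$$
\end{thm}

\begin{proof}
For $\alpha=2$, formula \eqref{eq:Kpower} reads
$K_c(x)=1/\big((1-c)(1+cx^2)\big)$.

If $b<1/2$, then $K_b=\sigma^2/(1-b)$ and $u(x)=xe^{bx^2/2}$ lies in
$L^2(\mu)$, so the spectral gap is $1-b$.

If $b\geq1/2$, then $K_{1/2}(x)=4/(2+x^2)\leq4b\,\sigma^2(x)$, which gives the
lower bound. The upper bound follows from Lemma~\ref{lem:trunc} with
$h(x)=e^{x^2/4}$. Indeed $h\in L^1(\mu)\setminus L^2(\mu)$ and
$\sigma|h'|=\sigma|x|h/2\leq h/(2\sqrt b)$.
\end{proof}

\section{A weighted inequality for generalized Cauchy distributions}
\label{sect:cauchy}

We finally take $V(x)=\beta\log(1+x^2)$ with $\beta>1/2$. The result below is
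\cite[Theorem~3.1]{bjm}. It also belongs to the spectral theory of fast
diffusion equations \cite{dm,bdgv}, and Huguet \cite{huguet} has given a proof
by an integrated curvature-dimension criterion.

\begin{thm}\label{thm:cauchy}
Let $\mu$ have density proportional to $(1+x^2)^{-\beta}$ on $\rr$, with
$\beta>1/2$, and let $\sigma^2(x)=1+x^2$. The best constant in
\eqref{eq:poinc} is
$$
\lambda_1(-\LL_\mu^\sigma)=
\begin{cases}
2(\beta-1)&\text{if }\beta>3/2,\\
(\beta-1/2)^2&\text{if }1/2<\beta\leq3/2.
\end{cases}
$$
\end{thm}

\begin{proof}
Write $\gamma=(1-c)\beta$. For $1<\gamma\leq\beta+1/2$, Lemma~\ref{lem:cs}
applies. The integral in \eqref{eq:K} equals $(1+x^2)/(2\gamma-2)$, whence
$$
K_c(x)=\frac{(1+x^2)^2}{(2\gamma-2)\big(1+(1+2\beta-2\gamma)x^2\big)} .
$$

If $\beta>3/2$, then $K_0=\sigma^2/(2\beta-2)$ and $u(x)=x$ lies in
$L^2(\mu)$, so the spectral gap is $2(\beta-1)$.

If $\beta\leq3/2$, set $\kappa=\beta-1/2\in(0,1]$ and $\gamma=1+\kappa/2$. Then
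$$
K_c(x)=\frac{(1+x^2)^2}{\kappa(1+\kappa x^2)}\leq\frac{\sigma^2(x)}{\kappa^2},
$$
which gives the lower bound. For the upper bound, apply Lemma~\ref{lem:trunc}
to $h=\sigma^\kappa$. We have $\sigma|h'|=\kappa|\sigma'|h\leq\kappa h$. At
infinity, $he^{-V}\sim|x|^{-1-\kappa}$ and $h^2e^{-V}\sim|x|^{-1}$, so that
$h\in L^1(\mu)\setminus L^2(\mu)$.
\end{proof}

In Theorems~\ref{thm:gauss} and~\ref{thm:cauchy}, the functions $xe^{cV}$ are,
up to constant factors, the images under $\LL_\mu^\sigma$ of the trial
functions of \cite{bjm}. The saving here is that one lemma gives the lower
bounds and identifies the extremal functions, while the remaining upper bounds
require only a check of integrability and one pointwise inequality.

\end{document}
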